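# Complete Non-polynomial Worst-Case Analysis of Recursive Programs with Size-Based Measure Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the synthesis of non-polynomial worst-case bounds for non-deterministic recursive programs. Chatterjee, Fu and Goharshady gave a sound, template-based algorithm for this task, with no guarantee of success or tightness. We give a terminating algorithm that is sound and also complete for *size-based* measure functions. At each cut point, such a function depends in an arbitrary way on one affine size that decreases at every call and iteration. As in their work, the constraints are read over the reals. Given rationals $r,k\ge0$, our algorithm finds the sizes and a measure function proving $O(n^r\ln^k n)$ whenever they exist.

The algorithm rests on a classification. For fixed sizes, the best provable bound is $\Theta(n^\rho\ln^\kappa n)$, $n^{\Theta(\ln n)}$ or $2^{\Theta(n)}$, and we give formulas for $\rho$ and $\kappa$. The power $\kappa$ need not be an integer. Finally, the synthesis problem becomes undecidable if either the real relaxation or the dependence on a single size is dropped.

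## 1 Introduction

The running time of a recursive program is often not of polynomial form. Chatterjee, Fu and Goharshady [6] showed that such running times can still be bounded automatically. They extended ranking functions to *measure functions* and designed an algorithm, SynAlgo, that synthesizes measure functions with logarithms or rational powers. Their main theorem says that SynAlgo is sound.

Three lines of work bear on how far this theorem can be strengthened.

1. *Recurrence-based analysis.* The analysis of [5] reaches irrational exponents such as $\log_27$, and [2, 14] also treat non-linear recursion. These methods give sound upper bounds.
2. *Complete methods.* Completeness is known for piecewise polynomial templates over the reals [18], and for some classes of non-recursive programs [4, 7, 15].
3. *Master theorems.* Exact orders are known for one recurrence with fixed split ratios [1, 12], and for maximizing systems with finitely many choices and a common step [17, 20, 21].

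To our knowledge, two questions have remained open. The first is whether non-polynomial measure functions can be synthesized *completely*, so that failure proves that none exists. The second is what the *best* bound is when mutual recursion, loops and non-deterministic splits occur together. We answer both for size-based measure functions.

*Our Contributions.*

1. We give a sound, complete and terminating algorithm (Theorem 2). Its input is a program, a linear invariant and rationals $r,k\ge 0$. It returns a size-based measure function with bound $O(n^r\ln^kn)$ exactly when one exists. It needs no template, degree bound or user-supplied size.
2. For every choice of sizes, we determine the growth of the best size-based measure function (Theorem 1). When this growth is polynomially bounded, it is $\Theta(n^\rho\ln^\kappa n)$, and an explicit measure function attains it.
3. We show that fractional powers of the logarithm arise from unit-cost programs. A two-function program with non-deterministic assignments runs in worst-case time $\Theta(\sqrt{n\ln n})$.
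4. We show that completeness is impossible for the exact integer constraints, and also for measure functions of several variables (Proposition 1).

*Applicability.* We require a linear ranking function for the *height* of the tree of calls and iterations. Size-based measure functions do not include the genuinely multivariate templates of [6], so SynAlgo remains useful alongside our algorithm. Optimality refers to the constraints, which may over-approximate the program.

*Key Novelty.* Even checking one non-polynomial candidate is difficult, and is mostly done by incomplete means [19]. We never check a transcendental inequality. We show that the optimal order is determined by a polytope of split ratios for each rule and one weight for each label. For a rational target exponent, all the resulting tests are semialgebraic.

## 2 Non-deterministic Recursive Programs

We use the language of [6]. It has integer variables, linear assignments and guards with floored division by constants, while-loops, demonic branching, and calls by value without return values. We also allow a statement **choose** $x$, which assigns an arbitrary integer to $x$. Every step costs one unit.

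The *significant labels* are the function entries and the loop heads. They form a finite set $Q$, and $p^*\in Q$ is the entry of the main function. We write $\overline T(p,\nu)$ for the supremum, over all schedulers, of the running time from label $p$ and valuation $\nu$. An *invariant* gives for each $p\in Q$ a finite union $I(p)$ of rational polyhedra that contains the reachable valuations.

**Clauses.** Follow a control-flow path from $p\in Q$ to the next significant label or to the end of the function. There are finitely many such paths. The *targets* of a path are the entries of the functions that it calls, and its last label if that is significant.

Split each path according to the disjuncts of its guards and of the invariants, and according to which targets satisfy their invariants. Drop the targets that do not. Replace each floor by a fresh variable constrained by linear inequalities, and let all variables range over $\mathbb R$. This is the relaxation made in Steps 2–4(a) of SynAlgo.

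The result is a finite set of *clauses*. A clause $e$ has a head $p$, a path length $c_e\ge1$ and targets $q_1,q_2,\dots$. It also has a non-empty rational polyhedron $\Pi_e$ of tuples $(x,y_1,y_2,\dots)$ of valuations at the head and the targets. Let $b\ge1$ bound the number of targets in a clause.

**Example 1.** Our running example has the invariant $n\ge1$ at both entries.

```
root(n) { if n ≥ 4 then root(⌊n/4⌋); root(⌊n/4⌋) else skip fi }

f(n)    { choose x; choose y; choose z;
          if x ≥ 1 and y ≥ 1 and z ≥ 1 and 2(x+y+z) ≤ n
          then f(x); f(y); root(z) else skip fi }
```

## 3 Size-Based Measure Functions

Suppose that non-negative functions $g_p$, $p\in Q$, satisfy

$$g_p(x)\ \ge\ c_e+\sum_j g_{q_j}(y_j)\qquad\text{on }\Pi_e,\text{ for every clause }e. \tag{1}$$

Set $g_p=0$ outside $I(p)$. Extend $g$ backwards along the control-flow graph to the remaining labels, taking suprema at non-deterministic statements. By (1), the sum of the resulting values over the call stack drops by at least one in each step of a run. So the extension is a measure function, and $\overline T(p^*,\nu)\le g_{p^*}(\nu)$ for every initial valuation $\nu$ [6, Theorem 1].

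**Definition 1.** A *size map* $s$ assigns to each $p\in Q$ a real affine function $s_p$ such that, on every $\Pi_e$,
$$s_p(x)\ge1\quad\text{and}\quad 1\le s_{q_j}(y_j)\le s_p(x)-1\ \text{ for all }j.$$
A *size-based measure function* is a solution of (1) of the form $g_p=\Phi_p\circ s_p$, where $s$ is a size map and the functions $\Phi_p:[1,\infty)\to[0,\infty)$ are arbitrary.

A size map sends $\Pi_e$ to a polyhedron $P_e$ of tuples $(n,m_1,m_2,\dots)$ of sizes. We then call $e$ a *rule* and its targets *calls*. A *solution* is a family $\Phi_p:[1,\infty)\to[1,\infty)$ with

$$\Phi_p(n)\ \ge\ 1+\sum_j\Phi_{q_j}(m_j)\qquad\text{on }P_e,\text{ for every rule }e. \tag{2}$$

**Lemma 1.** *There is a least solution $T$, and $T_p(n)\le E(n):=(b+1)^n$. If $\Phi$ is a solution, then $(\max_ec_e)\,\Phi\circ s$ is a size-based measure function. Conversely, if $\Phi\circ s$ is a size-based measure function, then $T\le(b+1)\Phi+1$.*

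*Proof.* The function $E$ is a solution, and so is the pointwise infimum of all solutions. The second claim is immediate. For the third, (1) implies that $(b+1)\Phi+1$ is a solution. ∎

Thus $T_p$ is, up to a constant factor, the best bound that can be proved with $s$.

## 4 The Synthesis Algorithm

**The Synthesis Problem.**

- *Input:* a program, an invariant, and rationals $r,k\ge0$.
- *Output:* a size-based measure function with $\Phi_{p^*}(n)=O(n^r\ln^kn)$, or the answer that none exists.

**Overview.** We first treat a fixed size map. Steps 1 and 2 extract the limiting ratios $m_j/n$ and identify the loops. Steps 3 and 4 process the call graph bottom-up, and find the power of $n$ and the power of $\ln n$. Step 5 builds the measure function. Step 6 finds the size map.

We write $X\lesssim Y$ for $X\le CY$ with a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. The proofs for this section are in the appendices.

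### 4.1 Step 1: Ratios

Each $P_e$ is the sum of a polytope and its recession cone, and the cone lies in $\{0\le m_j\le n\}$. For unbounded $P_e$, define the *ratio polytope*
$$K_e=\{a:\ (1,a)\text{ lies in the recession cone of }P_e\}.$$
All its coordinates lie in $[0,1]$. Let $B\ge1$ bound $n$ on the polytope parts of all rules. Writing $(n,m)=(n^0,m^0)+\tau(1,a)$ gives two facts.

- **(P1)** For each $(n,m)\in P_e$ there is $a\in K_e$ with $|m_j-a_jn|\le B$ for all $j$.
- **(P2)** For each $a\in K_e$ and $n\ge B$ there is $(n,m)\in P_e$ with $|m_j-a_jn|\le B$ for all $j$.

A call $j$ is *live* if $a_j>0$ for some $a\in K_e$. Bounded rules have $n\le B$, and calls that are not live have $m_j\le B$. From now on, "rule" means unbounded rule and "call" means live call, unless we say otherwise. By convexity, each $K_e$ has a point at which the ratios of all calls are positive.

### 4.2 Step 2: Loops and Components

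A call $j$ is a *unit call* if $a_j=1$ for some $a\in K_e$. By the decomposition above, there is $\theta<1$ such that $m_j\le\theta n$ on $P_e$ for every other call, live or not, of every rule, bounded or not. The size map is *normal* if every unit call lies on a cycle of unit calls.

**Lemma 2.** *Every size map can be made normal by multiplying each $s_p$ by a positive rational $c_p$. The new least solution $T'$ satisfies $T'_p(c_pn)=T_p(n)$.*

Assume now that $s$ is normal. A *component* is a strongly connected component of the graph of calls. A call is *internal* if its head and target lie in the same component, and *external* otherwise. Unit calls are internal.

A call $i$ of $e$ is *repeated* if some $a\in K_e$ has $a_i>0$ and $a_j=1$ for a call $j\ne i$. Informally, it can be made at a size proportional to $n$ in every iteration of a loop. A component is *tame* if no component reachable from it, itself included, has a repeated internal call.

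### 4.3 Step 3: The Power of $n$

We assign an *order* $(\rho,\kappa)$ to each tame component $\mathcal C$, bottom-up. For an external call $i$, let $(\rho_i,\kappa_i)$ be the order of its target. Let $\beta$ be the largest of the following numbers:

- $0$, and also $1$ if $\mathcal C$ has a unit call;
- $\rho_i$ for each external call $i$ of $\mathcal C$;
- $\rho_i+1$ for each repeated call $i$ of $\mathcal C$.

For $u\ge0$, weights $w\in\mathbb R_{>0}^{\mathcal C}$ and a rule $e$ with head $p\in\mathcal C$, define the *slack*
$$L_e(a)=w_p-\sum_{j\text{ internal}}w_{q_j}a_j^u .$$
A zero ratio raised to the power $u$ is $0$, also when $u=0$. Let $W_u$ be the convex set of those $w$ for which $L_e\ge0$ on $K_e$ for all these rules.

A pair $(e,a)$ with $a\in K_e$ is *tight* if $L_e(a)=0$. It is *shrinking* if all its internal ratios are below $1$. A weight $w\in W_u$ is *central* if every pair that is tight for $w$ is tight for all of $W_u$. The slack is linear in $w$, so every relative interior point of $W_u$ is central.

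**Lemma 3.** *(a) There is $\sigma\ge0$ such that $W_u\neq\emptyset$ if and only if $u\ge\sigma$.*

*(b) Let $u>\beta$ and let $w\in W_u$ be central. Then $u=\sigma$ if and only if some tight pair is shrinking.*

We set
$$\rho=\max\{\beta,\sigma\}. \tag{3}$$

### 4.4 Step 4: The Power of $\ln n$

Take $u=\rho$ and a central $w\in W_\rho$. For an external call $i$ of $e$, the *contact exponent* $\gamma_i$ is the largest $\gamma\in[0,1]$ such that
$$a_i^\rho\lesssim L_e(a)^\gamma\quad\text{on }K_e,$$
where $L_e(a)^0=1$. It measures how much slack the scheduler must give up in order to make call $i$ large.

**Lemma 4.** *The contact exponent exists.*

- *If $\rho=0$, then $w$ is constant and each rule has at most one internal call. Moreover, $\gamma_i=0$ if $e$ has an internal call, and $\gamma_i=1$ otherwise.*
- *If $0<\rho<1$, then $\gamma_i\in\{0,\rho/2,\rho,1\}$.*
- *If $\rho\ge1$, then $\gamma_i\in\{0,1\}$.*

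*If $\rho>0$ and $\gamma_i<1$, there are a tight pair $(e,a^*)$ and points $a(\eta)\in K_e$, for $0<\eta\le1/4$, with*
$$L_e(a(\eta))\lesssim\eta\qquad\text{and}\qquad a_i(\eta)^\rho\gtrsim\eta^{\gamma_i}.$$
*For internal $j$, they satisfy $a_j(\eta)\ge a_j^*/2$, and $a_j(\eta)=0$ if $a^*_j=0$.*

Let $\kappa$ be the largest of the following numbers:

- $0$, and also $1$ if $\rho=0$ and $\mathcal C$ has an internal call;
- $\kappa_i+1-\gamma_i$ for each external call with $\rho_i=\rho$;
- $\kappa_i$ for each repeated call with $\rho_i+1=\rho$.

**Example 2.** In Example 1, take $n$ as the size. The function `root` has order $(\frac12,0)$. For `f` we have $K_e=\{a\ge0:a_1+a_2+a_3\le\frac12\}$ and $\sigma=\beta=\frac12$.

With weight $1$, the slack is $1-\sqrt{a_1}-\sqrt{a_2}$. For fixed $a_3$, its minimum is $1-\sqrt{1-2a_3}\asymp a_3$. Hence $\gamma_3=\frac12$, and `f` has order $(\frac12,\frac12)$.

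### 4.5 Step 5: The Measure Function

For a tame component $\mathcal C$, put $h(t)=t^\kappa$ if $\kappa>0$, and $h(t)=1-1/t$ if $\kappa=0$. For a label $p$ in any component $\mathcal C$, define

$$\Phi_p(n)=\begin{cases}E(n)&\text{if }n\le N,\\ A_{\mathcal C}\,w_p\,n^\rho\,h(\ln n)&\text{if }n>N\text{ and }\mathcal C\text{ is tame},\\ A\,E(n)&\text{otherwise.}\end{cases} \tag{4}$$

**Lemma 5.** *For suitable constants $N$, $A_{\mathcal C}$ and $A$, (4) is a solution. This remains true if, at each component, (3) is replaced by any choice $\rho\ge\max\{\beta,\sigma\}$ and all later quantities are computed from that choice. If $s$ has algebraic coefficients and the chosen exponents are rational, then the weights and constants can be computed.*

**Theorem 1 (Optimal Order).** *Let $s$ be a normal size map and let $p\in Q$.*

1. *If the component of $p$ is tame and has order $(\rho,\kappa)$, then $T_p(n)=\Theta(n^\rho\ln^\kappa n)$. So (4) is optimal at $p$, up to a constant factor, among all measure functions based on $s$.*
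2. *Otherwise, $T_p(n)=2^{\Theta(n)}$ if some rule reachable from $p$ has a ratio vector with two entries equal to $1$, and $T_p(n)=n^{\Theta(\ln n)}$ if there is no such rule.*

### 4.6 Step 6: The Size Map

To compare $(\rho,\kappa)$ with $(r,k)$, it is enough to run the tests of Steps 3 and 4 at the finitely many exponents in $(r+\mathbb Z)\cap[0,r]$. These exponents are rational, so each test is a first-order statement over the real field about the coefficients of $s$. The algorithm decides by quantifier elimination whether some normal size map passes the comparison. If so, it picks one with algebraic coefficients and applies Step 5 with rational exponents. Appendix D gives the details.

**Theorem 2 (Soundness and Completeness).** *For every program, invariant and rationals $r,k\ge0$, the algorithm terminates.*

1. *(Soundness.) Any function that it returns is a size-based measure function with $\Phi_{p^*}(n)=O(n^r\ln^kn)$. In particular, $\overline T(p^*,\nu)=O(\|\nu\|^r\ln^k\|\nu\|)$ over the initial valuations $\nu$.*
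2. *(Completeness.) It returns a function whenever a size-based measure function with $\Phi_{p^*}(n)=O(n^r\ln^kn)$ exists, for any size map and any functions $\Phi_p$.*

Neither the real relaxation nor the dependence on one size can simply be removed.

**Proposition 1.** *Among programs that have a size map and do not use* **choose***, it is undecidable whether (1) has a solution with $g_{p^*}(n)=O(n)$, in each of the following settings.*

1. *The variables in (1), including those for floors, range over the integers, and each function has one variable.*
2. *The variables range over the reals, each function has at most three variables, and $g$ need not be size-based.*

**Remark 1 (Linear programming).** For $u\ge1$ the slack is concave in $a$, so $W_u$ is described by one linear inequality for each vertex of each $K_e$. The tests with $0<u<1$ and the search for $s$ use quantifier elimination. We make no efficiency claim for them, and we have not optimized the constants in (4).

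**Remark 2 (Irrational exponents).** For a fixed algebraic size map, Appendix D compares $\rho$ with any rational, so $\rho$ is a computable real. A rational $u>\beta$ with $W_u=\emptyset$ certifies that the order is exactly $(\sigma,0)$. In general, evaluating $\kappa$ at an irrational $\rho$ may require equality tests between irrational exponents. We do not decide these, and Theorem 2 does not need them.

## 5 Examples

The results below are obtained by hand from Theorem 1. We use `root` and two helpers. The rule $\mathsf{lin}(n)\to\mathsf{lin}(n-1)$ has order $(1,0)$. The rule $\mathsf{quad}(n)\to\mathsf{quad}(n-1),\mathsf{lin}(n-1)$ has order $(2,0)$.

The table lists the calls made by $f(n)$, omitting bounded additive terms. In these examples, normalization only rescales the external ratios.

| Example | Calls | $\beta$ | $\sigma$ | $\gamma$ | Order of $T_f$ |
|---|---|---|---|---|---|
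| Merge-Sort, Closest-Pair | $2\times f(n/2)$, $\mathsf{lin}(n)$ | 1 | 1 | 0 | $n\ln n$ |
| Karatsuba | $3\times f(n/2)$, $\mathsf{lin}(n)$ | 1 | $\log_23$ | – | $n^{\log_23}$ |
| Strassen | $7\times f(n/2)$, $\mathsf{quad}(n)$ | 2 | $\log_27$ | – | $n^{\log_27}$ |
| Selection | $f(n/5)$, $f(7n/10)$, $\mathsf{lin}(n)$ | 1 | $<1$ | 1 | $n$ |
| Quick-Sort | $f(m)$, $f(n-m)$, $\mathsf{lin}(n)$ | 2 | 1 | – | $n^2$ |
| Smaller half | $f(m)$, $f(n-m)$, $\mathsf{lin}(m)$ with $m\le n/2$ | 1 | 1 | 0 | $n\ln n$ |
| Example 1 | $f(x)$, $f(y)$, $\mathsf{root}(z)$ with $x+y+z\le n/2$ | 1/2 | 1/2 | 1/2 | $\sqrt{n\ln n}$ |
| Variant | the same with $x+y\le n/2$, $z\le x-y$ | 1/2 | 1/2 | 1/4 | $\sqrt n\,\ln^{3/4}n$ |

A one-variable template of [6] grows like $n^i\ln^jn$ with integers $i,j$, or like a rational power of $n$. So no choice of its parameters is tight for Karatsuba, Strassen or the last two rows.

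The lower bounds use only inequality (6) of Appendix C. In Example 1, the scheduler can realize any ratio vector by integers up to a bounded error. So (6) also holds for the true running time, which is therefore $\Theta(\sqrt{n\ln n})$.

Nested loops may have to be rewritten before a size map exists. In the matrix routines that [6] uses for Strassen's algorithm, the inner counter is dead on exit, so the inner loop can be moved into its own function. The outer loop, with counter $i$, then has size $2n-i$ plus a constant.

## 6 Related Work

Albert et al. [2] use linear ranking functions to bound the height of an evaluation tree, and our size maps play the same role. Lommen and Giesl [14] develop ranking functions for the modular analysis of recursive integer programs. Polynomial bounds for conditional recurrences are synthesized in [10]. Rustenholz et al. [18] note that quantifier elimination finds all inductive bounds in a piecewise polynomial template after real relaxation. The complete analyses in [4, 7, 15] allow several variables, but concern non-recursive models.

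Akra and Bazzi [1] treat a single recurrence with fixed ratios and a general toll function. Leighton [12] absorbs perturbations by a slowly varying factor, which is the idea behind our choice $h(t)=1-1/t$. Particular recurrences with a maximum over all splits are solved in [13]. The first six rows of our table are classical. We now compare the closest works.

**Comparison with [6] and [5].** Measure functions, significant labels and the relaxation are taken from [6]. For size-based measure functions, we add completeness and optimality, and remove the template. The analysis of [5] already obtains $O(n^{\log_27})$ for Strassen's algorithm, and it also handles return values and global variables. It bounds costs through the recursion height and gives no optimality guarantee. For Selection, a full binary tree of the maximal height has about $n^{1.94}$ nodes, whereas the optimal order is $n$.

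**Comparison with [9].** Eppstein reduces a multivariate recurrence with a maximum to a univariate one by optimizing a linear size. Our search for a size map follows this idea. His recurrences subtract constant vectors, and his exponential bounds are tight up to polynomial factors. We allow polyhedral relations, and in the polynomially bounded case our bounds are tight up to constant factors for the resulting rules.

**Comparison with [17, 20, 21].** The theory of branching Markov decision chains gives growth rates $\alpha^NN^j$, with $j$ an integer, for finite families of non-negative matrices. This covers systems in which all calls divide the size by one common factor. Our weights and tight pairs adapt its super-eigenvectors and critical classes. The new difficulties are a continuum of ratios, which produces fractional $\kappa$, and ratios that approach $1$, where additive errors are as large as the progress made.

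## 7 Conclusion

For size-based measure functions over the real relaxation, the synthesis of bounds $O(n^r\ln^kn)$ with rational $r,k$ is decidable. For each size map, the best polynomially bounded order is given by an explicit formula. It remains open whether the search for the size map can be made efficient, and which multivariate classes admit complete synthesis.

## Appendix A: Omitted Details for Steps 2–4

In the appendices, $w_j$ abbreviates $w_{q_j}$, and $L$ abbreviates $L_e$.

**Proof of Lemma 2.** In this proof all rules and calls count. Let $d(p)$ be the number of labels reachable from $p$ by unit calls, including $p$. Choose a rational $\eta>0$ with
$$\theta':=\max\{\theta(1+\eta)^{|Q|},\ (1+\eta)^{-1}\}<1.$$
Choose an integer $M\ge1/(1-\theta')$, and put $c_p=M(1+\eta)^{d(p)}$. Write $n',m'_j$ for the new sizes.

On a cycle of unit calls, $d$ is constant. Its calls therefore remain unit calls and satisfy $m_j'\le n'-1$. Along any other unit call, $d$ strictly decreases. Hence every call that is not on such a cycle satisfies $m'_j\le\theta'n'\le n'-1$, using $n'\ge M$. So the new map is a normal size map. The constraints (2) have only undergone a change of variables, which gives the claim about $T'$. ∎

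**Proof of Lemma 3.** (a) The sets $W_u$ increase with $u$. For $u\ge1$ the slack is concave, so it suffices to check the vertices of $K_e$. By tameness, at a vertex either all internal ratios are below $1$, or one equals $1$ and the others vanish. So $(1,\dots,1)\in W_u$ for large $u$.

Let $\sigma=\inf\{u:W_u\ne\emptyset\}$. Take $u_l\downarrow\sigma$ and $w^l\in W_{u_l}$ with largest entry $1$. There is $\alpha\in(0,1]$ such that each $K_e$ has a point with all ratios at least $\alpha$. Then $w^l_p\ge\alpha^{u_1}w^l_q$ for each internal call from $p$ to $q$. By strong connectivity, all entries are at least $\alpha^{u_1|Q|}$. Any limit point of $(w^l)$ therefore lies in $W_\sigma$.

(b) Suppose that $(e,a)$ is tight and shrinking, and that $\sigma<u$. Take $w'\in W_\sigma\subseteq W_u$. By centrality, $(e,a)$ is tight for $w'$ at exponent $u$. It has an internal ratio in $(0,1)$, so its slack at exponent $\sigma$ is negative. This is a contradiction.

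Conversely, suppose that no tight pair is shrinking. We show that $w\in W_{u'}$ for some $u'<u$.

If there is no unit call, then all pairs are shrinking, so none is tight. The slacks are then bounded away from zero by compactness. Since $u>0$, we have $x^{u'}\to x^u$ uniformly on $[0,1]$ as $u'\to u$, and the claim follows.

If there is a unit call, then $u>\beta\ge1$, so only vertices matter for $u'$ near $u$. At a vertex with an internal ratio $1$, the slack does not depend on the exponent. At all other vertices it is positive. The claim follows again. ∎

**Proof of Lemma 4.** *Case $\rho=0$.* At a point with all ratios positive, $L\ge0$ gives $w_p\ge\sum_{j\text{ internal}}w_j$. By strong connectivity, $w$ is constant and each rule has at most one internal call. If $e$ has one, that point is tight and $\gamma_i=0$. Otherwise $L=w_p$ and $\gamma_i=1$.

Now let $\rho>0$. If $a_i^*>0$ at some tight point $a^*$, then $\gamma_i=0$, and we take $a(\eta)=a^*$. If $e$ has no tight point, then $\gamma_i=1$ by compactness. So assume that tight points exist and that $a_i$ vanishes at all of them.

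*Case $\rho\ge1$.* For some $C$, we have $a_i\le CL(a)$ at all vertices. By concavity this holds on $K_e$. Since $a_i^\rho\le a_i$, we get $\gamma_i=1$.

*Case $0<\rho<1$.* We first record a fact that holds for every rule:

$$\text{if }0<\rho<1,\text{ all internal ratios of a tight pair are positive.} \tag{5}$$

Otherwise, a step of length $\tau$ towards a point with all ratios positive would lower $L$ by at least $c\tau^\rho-O(\tau)$ for some $c>0$. This would make $L$ negative.

Fix a tight point $a^*$. With sums over the internal calls, put
$$\Lambda(a)=\rho\sum_jw_j(a_j^*)^{\rho-1}(a^*_j-a_j),\qquad\Delta(a)=\sum_j(a_j-a_j^*)^2.$$
The value $\Lambda(a)$ is the derivative of $L$ at its minimizer $a^*$ in the direction $a-a^*$, so $\Lambda\ge0$ on $K_e$. On $[0,1]$, the gap between $x^\rho$ and its tangent at $a_j^*>0$ is $\asymp(x-a_j^*)^2$. Hence
$$L\asymp\Lambda+\Delta\quad\text{on }K_e.$$
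In particular, the tight points form the polytope $Z=K_e\cap\{\Delta=0\}$, which lies in the face $F=K_e\cap\{\Lambda=0\}$.

Suppose that $a'_i>0$ for some $a'\in F$. Hoffman's bound [11] says that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $a_i\le\operatorname{dist}(a,Z)\lesssim\sqrt{\Delta(a)}\lesssim\sqrt{L(a)}$ on $K_e$. The points $a(\eta)=a^*+\sqrt\eta\,(a'-a^*)$ have $L\lesssim\eta$ and $a_i\asymp\sqrt\eta$. So $\gamma_i=\rho/2$.

Suppose instead that $a_i$ vanishes on $F$. Checking vertices gives $a_i\lesssim\Lambda\lesssim L$. Take any $a'\in K_e$ with $a_i'>0$. The points $a(\eta)=a^*+\eta(a'-a^*)$ have $L\lesssim\eta$ and $a_i\asymp\eta$. So $\gamma_i=\rho$.

In both cases $a(\eta)\ge a^*/2$, and by (5) no internal $a_j^*$ vanishes. ∎

## Appendix B: Proof for Theorem 1, Upper Bound

We prove Lemma 5. Fix a tame component with its $\rho\ge\max\{\beta,\sigma\}$, $\kappa$, $w$ and $h$. Let $N\ge\max\{B,21\}$. Put $H(m)=h(\ln m)$ for $m>N$, and $H(m)=0$ otherwise. For a rule $e$ with head $p$ and a point $(n,m)\in P_e$ with $n>N$, write $t=\ln n$ and
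$$G=w_pn^\rho h(t)-\sum_{j\text{ internal}}w_jm_j^\rho H(m_j),\qquad X_i=m_i^{\rho_i}(1+\ln m_i)^{\kappa_i}.$$

**Claim.** *For all sufficiently large $N$, we have $G\gtrsim1$, and $G\gtrsim X_i$ for every external call $i$.*

The implied constants in the proof do not depend on $n$, $m$ or $N$.

*Preliminary estimates.* On $[2,\infty)$, the function $h$ is increasing, $h\asymp t^\kappa$, and $h/t^2\lesssim h'\lesssim h$. The derivative $h'$ varies by a bounded factor on intervals of length $1$. If $\kappa>0$, then $h'\asymp t^{\kappa-1}$. It follows that

- **(H1)** $h(t)-H(m)\gtrsim h'(t)(1-m/n)$ for $1\le m\le n$;
- **(H2)** $h(t)-H(m)\gtrsim h(t)/(1+\ln m)^2$ for $1\le m\le n/2$.

For (H1), use the mean-value theorem when $m\ge n/2$, and monotonicity otherwise. Estimate (H2) is trivial for $m\le N$. For $m>N$ it follows from $1-H(m)/h(t)\ge1-h(\ln m)/h(\ln 2m)\gtrsim(\ln m)^{-2}$.

With sums over the internal calls, we have $G=h(t)R+S$, where
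$$R=w_pn^\rho-\sum_jw_jm_j^\rho,\qquad S=\sum_jw_jm_j^\rho\,\bigl(h(t)-H(m_j)\bigr).$$
Every term of $S$ is non-negative.

Let $j$ be a unit call, and let $i\ne j$ be a call of the same rule that is not repeated. Then $a_i\lesssim1-a_j$ at the vertices of $K_e$, and hence on $K_e$. By (P1) and $n-m_j\ge1$, there is a constant $C_0\ge1$ with

- **(P3)** $m_i\le C_0(n-m_j)$ on $P_e$.

Fix $\delta>0$ with $\delta<1-\theta$ and $C_0\delta\le\frac12$, small enough for Case 3 below. Choose $a\in K_e$ by (P1).

*Case 1: $\rho=0$.* There is no unit call, and all $\rho_i=0$. If $e$ has no internal call, then $G\asymp t^\kappa$ and $\kappa\ge\kappa_i$. Otherwise, by Lemma 4, it has exactly one, and $w$ is constant. Since $m_j\le\theta n$, (H1) gives $G\gtrsim h'(t)\asymp t^{\kappa-1}$. Here $\kappa\ge1$ and $\kappa\ge\kappa_i+1$, so the Claim holds.

*Case 2: $\rho>0$ and $m_j\le(1-\delta)n$ for all internal $j$.* Let $\varepsilon=\min\{\rho,1\}$. By (P1), $m_j^\rho=a_j^\rho n^\rho+O(n^{\rho-\varepsilon})$ for every call. So $R=n^\rho L(a)+O(n^{\rho-\varepsilon})$.

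If $L(a)\ge w_p/2$, then $h(t)L(a)\gtrsim h'(t)$. Otherwise some internal call has $m_j\gtrsim n$, and (H1) gives $S\gtrsim n^\rho h'(t)$. Since $n^{-\varepsilon}h(t)=o(h'(t))$, in both cases we get, for large $N$,
$$G\gtrsim n^\rho\bigl(h(t)L(a)+h'(t)\bigr)\gtrsim n^\rho/t^2.$$
This dominates $1$, every $X_i$ with $\rho_i<\rho$, and every term $n^{\rho-\varepsilon}t^{\kappa_i}$.

For $\rho_i=\rho$ it remains to bound $n^\rho a_i^\rho t^{\kappa_i}$. Since $\kappa_i\le\kappa-1+\gamma_i$,
$$a_i^\rho t^{\kappa_i}\lesssim\bigl(L(a)t^\kappa\bigr)^{\gamma_i}\bigl(t^{\kappa-1}\bigr)^{1-\gamma_i}\lesssim h(t)L(a)+h'(t).$$
The last step is immediate if $\gamma_i=1$. If $\gamma_i<1$, then $\kappa>0$, and it is the weighted AM–GM inequality.

*Setting for Cases 3 and 4.* Now some internal call, say call $1$, has $D:=n-m_1<\delta n$. It is a unit call, so $\rho\ge1$ and $w_p\ge w_1$. Also $D\ge1$. By tameness and (P3), the other internal calls and the non-repeated external calls have size at most $C_0D\le n/2$. Since $n^\rho-m_1^\rho\ge n^{\rho-1}D$,
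$$R\ \ge\ w_pn^{\rho-1}D-\sum_{j\ne1\text{ internal}}w_jm_j^\rho. \tag{$*$}$$
A repeated call has $(\rho_i+1,\kappa_i)\le(\rho,\kappa)$ lexicographically, so $X_i\lesssim n^{\rho-1}h(t)$. It therefore suffices to prove that $G\gtrsim n^{\rho-1}h(t)$, and that $G\gtrsim X_i$ for the non-repeated external calls.

*Case 3: $\rho>1$.* The sum in $(*)$ is $O(D^\rho)$, with a constant independent of $\delta$, and $D^\rho\le\delta^{\rho-1}n^{\rho-1}D$. For small $\delta$ we get $R\ge w_pn^{\rho-1}D/2$, and hence $G\gtrsim n^{\rho-1}Dh(t)$. A non-repeated call has $(\rho_i,\kappa_i)\le(\rho,\kappa)$, so $X_i\lesssim D^\rho h(t)\lesssim G$.

*Case 4: $\rho=1$.* By (P1), there is $C_1$ with $R+C_1\ge nL(a)\ge0$. Put $G^+=G+C_1h(t)=h(t)(R+C_1)+S$. We have three bounds:
$$G^+\ge nL(a)h(t),\qquad G^+\gtrsim Dh'(t),\qquad G^+\gtrsim\frac{D\,h(t)}{(1+\ln D)^2}.$$
The first is clear. The second is (H1) applied to call $1$, as $m_1\ge n/2$. For the third, $(*)$ shows that either $R\ge w_pD/2$, or some internal $j\ne1$ has $m_j\asymp D$. In the latter case, apply (H2) to call $j$.

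By the third bound, there is $D_0$, independent of $N$, such that $D>D_0$ implies $G^+\ge2C_1h(t)$. Then $G\ge G^+/2$, so $G$ satisfies all three bounds up to constants. In particular $G\gtrsim h(t)$. For a non-repeated external call there are three possibilities.

- If $\rho_i<1$, then $X_i\lesssim D/(1+\ln D)^2$.
- If $\rho_i=1$ and $\gamma_i=0$, then $\kappa\ge\kappa_i+1$ and $X_i\lesssim Dh'(t)$.
- If $\rho_i=1$ and $\gamma_i=1$, then $m_i\lesssim nL(a)+1$ and $X_i\lesssim(nL(a)+1)h(t)$.

Each of these is $\lesssim G$.

If $D\le D_0$, take $N\ge C_0D_0$. Then $H(m_j)=0$ for all internal $j\ne1$, so $G\ge w_pDh(t)$. The non-repeated $X_i$ are bounded. This proves the Claim.

*Choice of the constants.* Take one $N$ that works for all tame components. For $n\le N$, constraint (2) holds because $E$ is a solution. For $n>N$, bounded rules do not apply, and the calls of size at most $N$ contribute at most $bE(N)$. These include all calls that are not live.

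Choose the constants $A_{\mathcal C}$ bottom-up. Each external call contributes $O(X_i)$, with a constant that is already fixed. By the Claim, a large $A_{\mathcal C}$ makes $A_{\mathcal C}G$ exceed these contributions plus $1+bE(N)$, and makes $\Phi_p\ge1$. This gives (2) on $\mathcal C$. Finally, choose $A\ge1$ with $\Phi_q\le AE$ at all tame labels $q$. Then (2) holds at the remaining labels too.

*Computability.* If the exponents $\rho$ are rational, so are all $\gamma_i$ and $\kappa$. If $s$ is algebraic, then central weights, $B$, $\theta$, $C_0$ and the constants in the contact inequalities are witnesses of first-order statements over the real algebraic numbers. They can therefore be computed [3]. Every other constant or threshold above comes from these by arithmetic, or by comparing explicit functions $x^\alpha\ln^{\alpha'}x$ with rational exponents. ∎

## Appendix C: Proof for Theorem 1, Lower Bound and Non-tame Case

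For real $n$, put $U_p(n)=\inf\{T_p(n'):n'\ge\max\{n,1\}\}$. These functions are non-decreasing and at least $1$, and $T_p\ge U_p$. By (P2), for every rule $e$ with head $p$, every $a\in K_e$ and every $n\ge B$,

$$U_p(n)\ \ge\ 1+\sum_jU_{q_j}(a_jn-B). \tag{6}$$

By (6), lower bounds of the forms $\Omega(n^\alpha\ln^{\lambda}n)$, $n^{\Omega(\ln n)}$ and $2^{\Omega(n)}$ pass from the target of a call to its head. So it suffices to prove each bound at one label of a component.

We argue bottom-up. For a tame component, we already have $U_p\ge1$, and $U_p\gtrsim n^{\rho_i}\ln^{\kappa_i}n$ for each external call $i$.

**(a) Loops.** Let $a\in K_e$ have $a_j=1$. Apply (6) around a cycle of unit calls through $j$. For large $n$ this gives
$$U_p(n)\ge U_p(n-|Q|B)+1+\sum_{i\ne j}U_{q_i}(a_in-B).$$
Iterating down to $n/2$ yields
$$U_p(n)\gtrsim n\Bigl(1+\sum_{i\ne j}U_{q_i}(a_in/2-B)\Bigr). \tag{7}$$
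Hence $U_p\gtrsim n$, and $U_p\gtrsim n^{\rho_i+1}\ln^{\kappa_i}n$ for each repeated external call $i$. In particular, every tame component satisfies $U_p\gtrsim n^\beta$.

**(b) The case $\rho=0$.** Let $e$ have an internal call. Apply (6) around a cycle through that call, at points with all ratios positive. For some $c\in(0,1)$ and all large $n$,
$$U_p(n)\ge U_p(cn)+1+\sum_{i\text{ external in }e}U_{q_i}(cn).$$
Iterating down to $\sqrt n$ gives $U_p\gtrsim\ln n$, and $U_p\gtrsim\ln^{\kappa_i+1}n$ for each external call $i$ of $e$.

**The tight graph.** Now let $\rho>0$ and let $w\in W_\rho$ be central. Draw an edge $p\to q_j$ whenever a tight pair with head $p$ has an internal ratio $a_j>0$. We claim that every edge lies on a cycle.

Suppose that an edge $p\to q$ does not. Let $V$ be the set of labels reachable from $q$ in this graph, so that $p\notin V$. For a rule with head in $V$, let $\Sigma(a)$ be the sum of $w_ja_j^\rho$ over the internal calls that leave $V$. Then $\Sigma\lesssim L$ on $K_e$, for the following reasons.

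- If $\rho\ge1$, this holds at the vertices, because $\Sigma$ vanishes at the tight ones. It extends to $K_e$ since $\Sigma$ is convex and $L$ is concave.
- If $\rho<1$, then either $L$ is bounded away from zero, or $\Sigma$ is an empty sum by (5).

Multiply the weights in $V$ by $1-\varepsilon$. A slack with head in $V$ becomes $(1-\varepsilon)L-\varepsilon\Sigma$, which is non-negative for small $\varepsilon>0$. The other slacks do not decrease, and the pair that gave the edge $p\to q$ is no longer tight. This contradicts centrality and proves the claim.

Given a tight pair $(e,a^*)$ with head $p$, let $Y$ be the set of labels reachable from $p$ in the tight graph. By the claim, each $q\in Y$ has a finite distance $d(q)$ to $p$. For each $q\in Y\setminus\{p\}$, *select* a tight pair with head $q$ that has a positive ratio towards a label at distance $d(q)-1$. At $p$, select $(e,a^*)$. All positive internal ratios of selected pairs lead into $Y$.

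**(c) The case $\rho>\beta$.** By Lemma 3(b), we can take $(e,a^*)$ shrinking. Put $x_q=x-Bd(q)$ for a large $x\ge(|Q|+1)B$. For the pair selected at $q$ and each of its positive internal ratios $a_j$, we have
$$x_{q_j}-B\ge a_jx_q.$$
If $a_j<1$, this holds for large $x$. If $a_j=1$, then $q\ne p$, and by tameness $j$ is the only internal call with a positive ratio. So $d(q_j)=d(q)-1$, and equality holds.

We show that $U_q(n)\ge cw_q(n+x_q)^\rho$ for all $q\in Y$ and $n\ge-B$. For $n\le B$ this holds with a small $c>0$. For larger $n$, use induction on $\lceil n\rceil$. By (6) and tightness,
$$U_q(n)\ge c\sum_jw_j(a_jn-B+x_{q_j})^\rho\ge c\sum_jw_ja_j^\rho(n+x_q)^\rho=cw_q(n+x_q)^\rho,$$
where the sums run over the positive internal ratios. Hence $U_p\gtrsim n^\rho$.

**(d) An external call with $\rho_i=\rho>0$ and $\gamma_i<1$.** Take $(e,a^*)$ and $a(\eta)$ from Lemma 4. Put $t=\ln n$, $\lambda=\kappa_i+1-\gamma_i$ and $\varphi(n)=n^\rho\ln^\lambda n$.

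The positive internal ratios of the selected pairs and of the points $a(\eta)$ are bounded away from zero. So there is $C$ such that, for all these ratios and all large $n$,
$$\varphi(a_jn-B)\ge a_j^\rho\varphi(n)(1-C/t).$$
For the pair selected at $q\ne p$, the numbers $\pi_j=w_ja_j^\rho/w_q$, with $j$ internal, sum to $1$. Put $z_q=M^{|Q|-d(q)}$, where $M$ is so large that $\sum_j\pi_jz_{q_j}\ge z_q+C+1$ for all $q\in Y\setminus\{p\}$. We prove by induction on $\lceil n\rceil$ that, for a small $c>0$,
$$U_q(n)\ge c\,w_q\,\varphi(n)\,(1+z_q/\ln n)\qquad(q\in Y,\ n\ge2).$$
The inductive step below works for all $n$ beyond a threshold that does not depend on $c$. Smaller $n$ are covered by decreasing $c$.

For $q\ne p$ and large $n$, (6) and the induction hypothesis give
$$U_q(n)\ge cw_q\varphi(n)\Bigl(1-\frac Ct\Bigr)\Bigl(1+\frac{z_q+C+1}t\Bigr)\ge cw_q\varphi(n)\Bigl(1+\frac{z_q}t\Bigr).$$

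At $p$, apply (6) at the point $a(1/t)$. Its slack is $O(1/t)$, so the internal calls contribute at least $cw_p\varphi(n)(1-C'/t)$. Call $i$ has ratio $\gtrsim t^{-\gamma_i/\rho}$, so it contributes at least
$$c'n^\rho t^{\kappa_i-\gamma_i}=c'\varphi(n)/t.$$
The constants $C'$ and $c'>0$ do not depend on $c$. The step follows once $cw_p(C'+z_p)\le c'$. Hence $U_p\gtrsim n^\rho\ln^\lambda n$.

**Conclusion for tame components.** Parts (a) and (c) give $U_p\gtrsim n^\rho$. The other entries in the definition of $\kappa$ are attained by (a), (b), (d), or, when $\gamma_i=1$, by the bound inherited from the external call. Together with Lemma 5, this proves part 1 of Theorem 1.

**Non-tame components.** At the head $q$ of a repeated internal call, (7) gives $U_q(n)\ge cn\,U_q(cn)$ for some $c\in(0,1)$ and all large $n$. Iterating down to $\sqrt n$ gives $U_q(n)=n^{\Omega(\ln n)}$.

If a rule with head $q$ has a ratio vector with two entries equal to $1$, then both calls lie on cycles of unit calls. So $U_q(n)\ge2U_q(n-|Q|B)$ for large $n$, and $U_q(n)=2^{\Omega(n)}$. Lemma 1 gives the matching upper bound.

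Suppose that no such rule is reachable from $p$. By compactness and (P1), there is $\theta'<1$ such that, for large $n$, each reachable rule has at most one call of size above $\theta'n$. Let $M(n)$ be the supremum of $T_q(n')$ over the reachable labels $q$ and all $n'\le n$. Then $M(n)\le M(n-1)+O(M(\theta'n))$ for large $n$. So $M(n)\lesssim nM(\theta'n)$, and $M(n)=n^{O(\ln n)}$. This proves part 2. ∎

## Appendix D: Proof for Theorem 2

Call a normal size map *good* if the component of $p^*$ is tame and its order is lexicographically at most $(r,k)$. By Lemmas 1 and 2 and Theorem 1, the required measure function exists if and only if a good size map exists.

**Testing one size map.** The *cells* are the points of $r+\mathbb Z$ and the open intervals between consecutive points. Reject if the component of $p^*$ is not tame. Otherwise, process the components reachable from $p^*$ bottom-up. For each one, compute the cell of $\rho$, and compute $\kappa$ when that cell is a point, as follows.

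1. Obtain the cell of $\beta$ from the cells of the $\rho_i$. Reject if $\beta>r$ or $W_r=\emptyset$.
2. Find the least $u\in(r+\mathbb Z)\cap[0,r]$ with $W_u\ne\emptyset$. Then $u-1<\sigma\le u$.
3. If $u\le\beta$, then $\rho=\beta$. Otherwise, Lemma 3(b) decides whether $\sigma=u$. If so, then $\rho=u$. If not, then $\rho\in(u-1,u)$.
4. If $\rho\in r+\mathbb Z$, find the contact exponents among the candidates of Lemma 4, and evaluate $\kappa$. Only calls with $\rho_i\in\{\rho,\rho-1\}$ occur in the formula, and their $\kappa_i$ are already known.

The rejections are correct because $\rho$ does not increase along calls. The data computed at $p^*$ decide whether $s$ is good.

**Finding a size map.** Treat the coefficients of $s$ as real unknowns. Being a size map is a first-order property of them over the real field. So is membership in $P_e$. So is membership in $K_e$, since $a\in K_e$ if and only if $P_e+(1,a)\subseteq P_e$. Hence it is first-order whether a call is live, unit or repeated, and therefore whether $s$ is normal and whether a given subset of $Q$ is a tame component.

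Rational powers are semialgebraic. So for each subset of $Q$ and each $u\in(r+\mathbb Z)\cap[0,r]$, the following are first-order as well:

- membership in $W_u$, and centrality;
- the existence of a shrinking tight pair for a central weight;
- the existence of a central weight with a given list of contact exponents.

By Theorem 1, the value of $\kappa$ does not depend on which central weight is used. The outcome of the test is thus a computable Boolean combination of finitely many first-order formulas in $s$. The Tarski–Seidenberg procedure decides whether such a formula is satisfiable and, if so, returns a real algebraic solution [3]. If there is none, the algorithm answers that no measure function of the required kind exists.

**Building the output.** Let $s$ be good and algebraic. For each component reachable from $p^*$, we choose bottom-up a rational $\hat\rho$ in the cell of $\rho$ with $\hat\rho\ge\max\{\hat\beta,\sigma\}$. Here hats denote values computed from the earlier choices. By induction, $\hat\beta$ lies in the cell of $\beta$.

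If the cell of $\rho$ is a point, take $\hat\rho=\rho$. Otherwise, every rational in the cell that is close enough to its right end works. We find one by testing $\hat\rho\ge\hat\beta$ and $W_{\hat\rho}\ne\emptyset$. For the other tame components, any sufficiently large integer works.

When $\rho$ is a point of $r+\mathbb Z$, the same calls occur in the formulas for $\kappa$ and $\hat\kappa$. By induction, $\hat\kappa=\kappa$ in that case. Hence $(\hat\rho,\hat\kappa)\le(r,k)$ at $p^*$. Lemma 5 computes a solution with $\Phi_{p^*}(n)=O(n^r\ln^kn)$, and Lemma 1 turns it into a size-based measure function. The bound on $\overline T$ follows because $s_{p^*}$ is affine and (4) is bounded on bounded sets. ∎

## Appendix E: Proof for Proposition 1

It is undecidable whether a two-counter machine halts from zero counters [16]. Fix such a machine. Let $\mathsf{exp}(n)$ call $\mathsf{exp}(n-1)$ twice when $n\ge2$. In both constructions, every invariant is $n\ge1$, and $n$ is a size map.

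*Setting 1.* We encode the counters as the exponents of $2$ and $3$ in $n$, as in [8, 16]. Divisibility by a constant is expressible with floors. There is a function $f_\ell(n)$ for each instruction $\ell$. Each $f_\ell$, and the main function, returns at once unless $n\ge5$ and $5\mid n$.

Otherwise, $f_\ell$ performs its zero test, if any, by testing divisibility. It then calls the function of the next instruction on $n/5$ multiplied by $1$, $2$, $3$, $\frac12$ or $\frac13$, according to the counter update. The halting instruction calls $\mathsf{exp}(n/5)$. The main function calls $f_0(n/5)$ if $n$ is coprime to $6$.

Over the integers, the least solution of (1) is the running time. It is $O(\ln n)$ at the entry if the machine does not halt. If the machine halts, it is $2^{\Omega(n)}$ along the powers of $5$.

*Setting 2.* Use functions $f_\ell(x,y,n)$. When $n\ge2$, the function $f_\ell$ executes instruction $\ell$ on the counters $x,y$, and calls the function of the next instruction with $n-1$. Under the same guard, the halting instruction calls $\mathsf{exp}(n-1)$, and the main function calls $f_0(0,0,n-1)$.

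From the entry, the counters stay integral even over the reals, so the clauses follow the run of the machine. The least solution of (1) at the entry is therefore $O(n)$ if the machine does not halt, and $2^{\Omega(n)}$ if it does. ∎
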